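# Sherali-Adams relaxations of the matching polytope of sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathieu and Sinclair showed that $k$ rounds of the Sherali-Adams hierarchy leave an integrality gap of $1+1/k+o(1/k)$ for maximum matching, the worst case being a complete graph. We study how far this can be improved on sparse simple graphs. On graphs of treewidth at most $w$, the gap is $1+(1+o(1))/(2k-w)$ as $w\to\infty$, uniformly for $k\ge w$. Thus a large fixed bound on the treewidth gains only a factor of about two. For odd $n>w\ge3$ we determine the worst-case rank of $n$-vertex graphs of treewidth at most $w$ to within one round. For planar graphs the worst-case rank is $n/6+o(n)$. Finally, a minor-closed class has gap $1+\Theta(1/k)$ if it contains an explicit family of series-parallel graphs, and gap $1+O(\log^2k/k^2)$ otherwise.

## 1 Introduction

**Background.** The Sherali-Adams hierarchy [16] tightens a linear relaxation in rounds. Starting from the degree constraints of a graph $G$, it produces polytopes $P_0(G)\supseteq P_1(G)\supseteq\cdots$ that eventually equal the matching polytope. The first round at which this happens is the *rank* of $G$. Let $g_k(G)$ be the maximum of $\sum_e x_e$ over $P_k(G)$, divided by the size of a maximum matching. The *integrality gap* $\alpha_k(\mathcal C)$ of a class $\mathcal C$ is the supremum of $g_k$ over its graphs with at least one edge. All our graphs are simple.

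Mathieu and Sinclair [11] analyzed the class of all graphs. Its gap is $1+1/k+o(1/k)$, and its worst-case rank on an odd number $n$ of vertices is $n-2$. Both lower bounds come from odd cliques, on which $g_k$ undergoes a phase transition.

One might expect much faster convergence on graphs that are far from cliques. Matching has polynomial-size linear formulations on planar graphs [3] and on graphs of bounded treewidth [9]. For stable sets, bounded treewidth even makes the hierarchy exact after a bounded number of rounds [4]. We show that this expectation is wrong for matching, and we identify the minor-closed classes on which it fails.

**Results.** Let $\mathcal T_w$ be the class of graphs of treewidth at most $w$. These graphs are *$w$-degenerate*: every nonempty subgraph has a vertex of degree at most $w$. Our main result is the following.

**Theorem 1.1** *For every $\varepsilon>0$ there is a $w_0$ such that, for all $k\ge w\ge w_0$,*
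$$1+\frac{1-\varepsilon}{2k-w}\ \le\ \alpha_k(\mathcal T_w)\ \le\ 1+\frac1{2k-w+3}.$$
*The upper bound holds for all $w$-degenerate graphs and all $k\ge w\ge1$.*

At $w=k$ we recover the constant of [11]. For a large fixed $w$ and $k\to\infty$, the constant is about $1/2$.

The lower bound comes from an explicit graph $G_{h,m}$, where $h\ge3$ is odd and $m\ge0$. Take a clique on $h$ *hubs* $1,\dots,h$, and $m$ further disjoint edges $a_ib_i$, called *gadgets*. Join each $a_i$ to the hubs $1,\dots,h-1$, and each $b_i$ to the hubs $2,\dots,h$. This graph has treewidth at most $h$, however large $m$ is. Nevertheless, its phase transition occurs only near round $m+h$.

**Theorem 1.2** *Let $2d+1=h+2m$ be the order of $G_{h,m}$.*

(i) *For every $\varepsilon\in(0,1)$ there are $c>0$ and $h_0$ such that, if $h\ge h_0$ and $k\le(1-\varepsilon)(m+h)$, then $g_k(G_{h,m})\ge1+(1-e^{-ch})/(2d)$.*

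(ii) *If $k\le m+h-3$ then $g_k(G_{h,m})>1$.*

(iii) *If $k\ge m+h-1$ then $g_k(G_{h,m})=1$.*

The degree constraints alone give $g_0\le1+1/(2d)$. So in part (i) the hierarchy has removed only an exponentially small fraction of the initial error. We also determine the worst-case ranks.

**Theorem 1.3**

(i) *For odd $n>w\ge3$, the largest rank of an $n$-vertex graph in $\mathcal T_w$ is $\lfloor(n+w)/2\rfloor-2$ or $\lfloor(n+w)/2\rfloor-1$.*

(ii) *The largest rank of an $n$-vertex planar graph lies between $n/6-O(1)$ and $n/6+O(n^{5/6})$. The lower bound holds already in $\mathcal T_2$.*

The example for part (ii) is the graph $\Delta_m$ with three hubs, every two of which are joined by $m$ internally disjoint paths of length three. It is Shannon's multigraph, a triangle with $m$-fold edges, with each edge subdivided twice. For minor-closed classes, these graphs are the only obstruction to improving the rate $1/k$.

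**Theorem 1.4** *Let $\mathcal C$ be a minor-closed class.*

(i) *If $\mathcal C$ contains every $\Delta_m$, then $\alpha_k(\mathcal C)\ge1+1/(30k+35)$. Hence $\alpha_k(\mathcal C)=1+\Theta(1/k)$.*

(ii) *Otherwise, the $n$-vertex graphs in $\mathcal C$ have rank $O(\sqrt n\log n)$, and $\alpha_k(\mathcal C)\le1+O(\log^2k/k^2)$. The constants depend on $\mathcal C$.*

We do not determine the exact coefficient of $1/k$ for a fixed treewidth or for planar graphs. Nor do we claim that part (ii) of Theorem 1.4 is tight.

Our lower bounds are given by signed measures on matchings. Negative weight is placed on matchings that leave several hubs exposed. It goes undetected as long as these hubs can be paired through edges or gadgets that a constraint does not mention. For the upper bounds on planar and minor-closed classes, we inspect a matching until the remaining connections between high-degree vertices form a bipartite graph.

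**Related work.** The closest work is [11], and our solution for $m=O(h)$ is modeled on its optimal solution for cliques. The rank of odd cliques in other hierarchies has been studied by Stephen and Tunçel [18] and by Au and Tunçel [1], among others.

Rothvoss [15] proved that the matching polytope has no subexponential linear formulation. Braun and Pokutta [6] and Sinha [17] extended this to approximations. Austrin and Risse [2] proved nearly linear sum-of-squares degree bounds for refuting perfect matchings in random regular graphs of odd order and sufficiently large constant degree. All these lower bounds use graphs of large treewidth. We know of no earlier linear rank bound for matching on planar or bounded-treewidth simple graphs.

Bienstock and Ozbay [4] bound the rank of a packing problem by the treewidth of the graph that joins variables sharing a constraint. For matching this is the line graph, whose treewidth grows with the maximum degree. Theorem 1.3 shows that the treewidth of $G$ itself is no substitute. Replicating edges to delay the hierarchy is an idea used by Chan and Lau [7] for hypergraph matching. The example $\Delta_m$ combines that idea with the standard double subdivision.

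## 2 Preliminaries

### 2.1 The Sherali-Adams hierarchy

For a graph $G=(V,E)$ put
$$s_v=1-\sum_{e\ni v}x_e,\qquad U=\sum_{v\in V}s_v=|V|-2\sum_{e\in E}x_e .$$
On a matching, $U$ counts the exposed vertices. Write $x_I=\prod_{e\in I}x_e$. A *multiplier* of degree $|I|+|J|$ is a product $x_I\prod_{f\in J}(1-x_f)$ with $I,J$ disjoint. Polynomials are always reduced by $x_e^2=x_e$.

A *$k$-round solution* is a linear functional $L$ on polynomials of degree at most $k+1$ such that

- $L(1)=1$;
- $L(T)\ge0$ for all multipliers $T$ of degree at most $k+1$;
- $L(s_vT)\ge0$ for all vertices $v$ and all multipliers $T$ of degree at most $k$.

The vectors $(L(x_e))_{e\in E}$ form $P_k(G)$. This is the convention of [11], with $y_I=L(x_I)$.

**Definition 1** *A graph of odd order is* settled *by $k$ rounds if $L(U)\ge1$ for every $k$-round solution $L$.*

To prove that a graph is settled, it suffices to check an identity on matchings.

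**Lemma 2.1** *Let $G$ have odd order. Suppose that, as a function on the matchings of $G$, $U-1$ is a nonnegative combination of terms $T$ and $s_vT$, where each $T$ is a multiplier of degree at most $k$. Then $k$ rounds settle $G$.*

**Proof:** As in [11, Lemma 3.2], $L(x_K)=0$ whenever $|K|\le k+1$ and $K$ is not a matching. Indeed, if distinct $e,f\in K$ meet at $v$, then $-s_vx_{K\setminus\{f\}}$ is a sum of monomials that includes $x_K$. Each has nonnegative value, and their sum has nonpositive value.

If a polynomial vanishes on all matchings, then its coefficient on $x_I$ is zero for every matching $I$, by induction on $|I|$. So $L$ gives the same value to both sides of the assumed identity. $\square$

### 2.2 The integrality gap

By Edmonds' theorem [8], the matching polytope is described by nonnegativity, the degree constraints, and the inequalities $\sum_{e\subseteq W}x_e\le(|W|-1)/2$ for odd sets $W\subseteq V$.

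**Lemma 2.2** *Let $N$ be a positive integer. If $k$ rounds settle every induced subgraph of $G$ of odd order at most $N$, then $g_k(G)\le1+1/N$. If also $N\ge|V|$, then $G$ has rank at most $k$.*

**Proof:** A $k$-round solution restricts to one on any induced subgraph, since the new slack at $v$ is $s_v$ plus a sum of variables. Hence every $x\in P_k(G)$ satisfies the odd-set inequalities with $|W|\le N$. For larger $W$ the degree constraints give $\sum_{e\subseteq W}x_e\le|W|/2$. So $\frac N{N+1}x$ satisfies all of Edmonds' inequalities. $\square$

We obtain the identities needed in Lemma 2.1 from decision trees, as is standard. To *query* a vertex $v$ is to ask for its partner in an unknown matching. If it has one, we record the edge and delete both of its ends. If $v$ is exposed, we stop.

**Proposition 2.3** *A $w$-degenerate graph of odd order $n$, where $w\ge1$, is settled by $\lfloor(n+w)/2\rfloor-1$ rounds.*

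**Proof:** Repeatedly query a vertex of minimum degree in the remaining graph. Since $n$ is odd, the process stops at an exposed vertex $v$. Let $I$ be the set of recorded edges, and $R$ the set of remaining vertices. On the matchings that lead to this leaf, $U-1=\sum_{u\in R\setminus\{v\}}s_u$.

On any matching, the product of $s_u$ with the indicator of the leaf equals
$$s_u\,x_I\prod_{vp\in E,\ p\in R\setminus\{u\}}(1-x_{vp}).$$
The multiplier has degree at most $|I|+\min(w,\,n-2|I|-2)\le(n+w)/2-1$. Sum over the leaves and apply Lemma 2.1. $\square$

## 3 Explicit fractional solutions

### 3.1 Signed measures on configurations

We describe $G_{h,m}$ and $\Delta_m$ in a common language. Both have a set $H$ of $h=2r+1$ hubs. In $\Delta_m$, the gadgets are the middle edges of the $3m$ paths.

A *channel* is either a gadget or an edge between hubs; the latter is called a *direct* channel. A *route* is a pair of hubs together with a channel that serves it. A direct channel serves its two ends, and a gadget of $\Delta_m$ serves the ends of its path. A gadget $a_ib_i$ of $G_{h,m}$ serves every pair $u<v$, by means of the edges $ua_i$ and $b_iv$.

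A *configuration* $\omega$ is a set of routes with disjoint pairs and distinct channels. It defines a matching $M(\omega)$, consisting of the edge of each direct route, the two outer edges of each gadget route, and all unused gadgets. This matching covers every vertex outside $H$. The value of each variable on $M(\omega)$ is determined by which route, if any, uses one particular channel.

Let $p$ be a real function on configurations. For a configuration $\omega_0$ and a set $J$ of channels, let $Z(\omega_0,J)$ be the sum of $p(\omega)$ over all $\omega\supseteq\omega_0$ that use no channel of $J$. Let $Q_u(\omega_0,J)$ be the part of this sum in which hub $u$ is exposed.

**Lemma 3.1** *Suppose that $Q_u(\omega_0,J)\ge0$ for all $u$, $\omega_0$ and $|J|\le k+1$. Then $Z(\omega_0,J)\ge0$ for the same arguments. If moreover $Z=Z(\emptyset,\emptyset)>0$, then*
$$L(\Phi)=\frac1Z\sum_\omega p(\omega)\,\Phi(M(\omega))$$
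*is a $k$-round solution.*

**Proof:** Since $h$ is odd, $\omega_0$ leaves some hub $u$ exposed. Then
$$Z(\omega_0,J)=Q_u(\omega_0,J)+\sum_\sigma Z(\omega_0\cup\{\sigma\},J),\tag{1}$$
where $\sigma$ ranges over the routes covering $u$ that can be added to $\omega_0$. The first claim follows by downward induction on $|\omega_0|$.

A multiplier $T$ of degree at most $k+1$ depends on at most $k+1$ channels. Enumerating their states expresses $Z\cdot L(T)$ as a sum of terms $Z(\omega_0,J)$. For a hub $u$, it likewise expresses $Z\cdot L(s_uT)$ as a sum of terms $Q_u(\omega_0,J)$. All other slacks vanish on every $M(\omega)$. $\square$

The simplest application is to $\Delta_m$, which has $6m+3$ vertices, treewidth two and matching number $3m+1$.

**Corollary 3.2** *The graph $\Delta_m$ has rank at least $m-1$, and $g_k(\Delta_{2k+2})\ge1+1/(30k+35)$.*

**Proof:** Let $\tau=m-k-1\ge1$. Give weight $-\tau$ to the empty configuration and weight $1$ to each of the $3m$ others. Then $Q_u(\emptyset,J)\ge m-|J|-\tau\ge0$ for $|J|\le k+1$, and the sums with $\omega_0\ne\emptyset$ have no negative terms. The resulting solution has value
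$$3m+1+\frac{\tau}{3m-\tau}.$$
This exceeds the matching number whenever $k\le m-2$. For $m=2k+2$ it does so by $1/5$. $\square$

### 3.2 Nearly perfect solutions

We turn to $G_{h,m}$. Our weights have the form
$$p(\omega)=(2i-1)!!\,\varphi(\omega),\qquad i=r-|\omega|,$$
where $(-1)!!=1$ and $\varphi$ depends only on the numbers of gadget routes and direct routes. If $\omega$ leaves $u$ exposed, then $(2i-1)!!$ counts the pairings of $H\setminus\{u\}$ that contain the pairs of $\omega$. Therefore
$$Q_u(\omega_0,J)=\sum_\pi\ \sum_{\omega}\varphi(\omega).\tag{2}$$
Here $\pi$ ranges over the pairings of $H\setminus\{u\}$. The inner sum is over the configurations $\omega\supseteq\omega_0$ that avoid $J$ and whose pairs belong to $\pi$.

Fix $r$ disjoint pairs of hubs. Let $W$ be the sum of $\varphi$ over the configurations with exactly these pairs, and $W'$ the sum over those with any subset of these pairs.

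**Lemma 3.3** *If the sums (2) are nonnegative for $|J|\le k+1$, and $W>0$, then there is a $k$-round solution with $L(U)\le\sqrt h\,W'/W$.*

**Proof:** Apply (1) $r$ times with $J=\emptyset$, always choosing the least exposed hub, and discard the terms $Q_u$. This gives $Z\ge(2r)!!\,W>0$. By (2), $Q_u(\emptyset,\emptyset)=(2r-1)!!\,W'$. Hence Lemma 3.1 gives a solution with
$$L(U)\le\frac{(2r+1)!!}{(2r)!!}\cdot\frac{W'}W .$$
The first factor is at most $\sqrt{2r+1}$, because $\left(\frac{2a+1}{2a}\right)^2\le\frac{2a+1}{2a-1}$ for $a\ge1$. $\square$

When $m$ is much larger than $h$, we choose the negative weights so that they cancel exactly $\tau$ of the available gadgets. Write $(x)_i=x(x-1)\cdots(x-i+1)$.

**Proposition 3.4** *If $\tau=m-k-1-r\ge0$, then $G_{h,m}$ has a $k$-round solution with $L(U)\le\sqrt h\,(1-\tau/m)^r$.*

**Proof:** Put $\varphi(\omega)=(-\tau)_{r-|\omega|}$ if $\omega$ has no direct route, and $\varphi(\omega)=0$ otherwise.

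Consider an inner sum in (2). We may assume that $\omega_0$ has no direct route, avoids $J$, and has its pairs in $\pi$, since otherwise the sum is zero. Let $a=r-|\omega_0|$. Let $F$ be the number of gadgets that are neither in $J$ nor used by $\omega_0$, so that $F\ge m-(k+1)-r=\tau$. By Vandermonde's identity the inner sum is
$$\sum_{i=0}^a\binom ai(F)_{a-i}\,(-\tau)_i=(F-\tau)_a .$$
This is nonnegative because $F-\tau$ is a nonnegative integer. Finally $W=(m)_r$ and $W'=(m-\tau)_r$, and Lemma 3.3 applies. $\square$

When $m=O(h)$, the direct edges are needed as well. The proof of the next proposition is given in the Appendix.

**Proposition 3.5** *Fix $\varepsilon\in(0,1/10)$ and $C\ge1$. There is a $c>0$ such that, for all sufficiently large odd $h$, all $m\le Ch$ and all $k$ with $k+1\le m+(1-8\varepsilon)h$, the graph $G_{h,m}$ has a $k$-round solution with $L(U)\le e^{-ch}$.*

### 3.3 The phase transition and the gap

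**Proof of Theorem 1.2:** The matching number of $G_{h,m}$ is $d=m+r$. So any $k$-round solution gives $g_k\ge1+(1-L(U))/(2d)$.

For part (i), let $C=4/\varepsilon$. If $m\ge Ch$, then
$$k+1+r\le(1-\varepsilon)m+2h\le(1-\varepsilon/2)m,$$
and Proposition 3.4 gives $L(U)\le\sqrt h\,e^{-\varepsilon r/2}$. If $m<Ch$, then $k+1\le m+(1-\varepsilon/2)h$ for large $h$. We then apply Proposition 3.5 with $\varepsilon/16$ in place of $\varepsilon$.

For part (ii), let $k=m+h-3$. Call a configuration *full* if it has $r$ routes. Give weight $1$ to each full configuration, weight $-1/2$ to the empty one and weight $0$ to the rest, and normalize. The resulting functional has value greater than $d$.

The terms $T$ and $s_uT$ take values in $\{0,1\}$ on matchings. To prove feasibility, it therefore suffices to show that a term equal to $1$ on the empty configuration is also $1$ on some full one. Let $J$ be the set of channels on which $T$ depends.

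For a term $s_uT$, the vertex $u$ must be a hub, and we need a full configuration that avoids $J$ and exposes $u$. If $F$ gadgets lie outside $J$, then $J$ contains at most $k-(m-F)=2r-2+F$ direct channels. A uniformly random pairing of $H\setminus\{u\}$ contains on average at most
$$\frac{2r-2+F}{2r-1}<F+1$$
of them. So some pairing contains at most $F$. Route these pairs through the gadgets outside $J$, and route the others directly.

For a term $T$ we have $|J|\le k+1$. If $J$ contains no direct channel, use direct routes only. Otherwise let $u$ be an end of a direct channel in $J$, and apply the preceding argument to the other channels.

For part (iii), note that $G_{h,m}$ has a tree decomposition of width $h$. The root bag $H$ has children $H\cup\{b_i\}$, and each of these has the child $\{1,\dots,h-1,a_i,b_i\}$. Now apply Proposition 2.3. $\square$

**Proof of Theorem 1.1:** By Proposition 2.3, $k$ rounds settle all $w$-degenerate graphs of odd order at most $2k-w+3$. Lemma 2.2 gives the upper bound.

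For the lower bound fix $\delta\in(0,1/2)$. Let $h$ be the largest odd integer not exceeding $w$, and let $m=\lceil k/(1-\delta)\rceil-h$. Since $k\le2k-w$, for large $w$ we have
$$2d=h+2m-1\le\frac{2k}{1-\delta}-w+2\le(1+5\delta)(2k-w).$$
Apply Theorem 1.2(i), choosing first $\delta$ small and then $w_0$ large. $\square$

**Proof of Theorem 1.3(i):** The upper bound follows from Proposition 2.3 and Lemma 2.2. For the lower bound take the same $h$, and $m=(n-h)/2$. By Theorem 1.2(ii), the rank of $G_{h,m}$ is at least $m+h-2=\lfloor(n+w)/2\rfloor-2$. $\square$

## 4 Planar graphs and excluded minors

Both remaining upper bounds rest on one lemma. Given a set $H$ of vertices, again called hubs, a *link* is a path between two distinct hubs that has at least two interior vertices, none of them a hub.

An *elimination forest* of a graph is a rooted forest on its vertices such that every edge joins a vertex to one of its ancestors. Its *depth* is the largest number of vertices on a path from a root. We count a vertex among its own ancestors. Every connected subgraph has a *top* vertex, which is an ancestor of all the others.

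**Lemma 4.1** *Let $G$ have odd order, and let $H,X,Y,R$ partition its vertices. Suppose that $D,\ell\ge1$ and that*

1. *every vertex outside $H$ has degree at most $D$;*
2. *no edge joins $Y$ to $R$;*
3. *$G[R]$ has an elimination forest of depth at most $\ell$;*
4. *$H$ has a 2-coloring in which every link with interior in $R$ has ends of different colors.*

*Then $G$ is settled by $|E(G[H])|+|X|+|Y|/2+O\big((|H|+D)\ell\big)$ rounds.*

**Proof:** Inspect an unknown matching in three stages.

- First read each edge inside $H$, and delete the ends of those that belong to the matching.
- Next query the remaining vertices of $X$, and then the remaining vertices of $Y$.
- Finally, while the remaining part of $G[R]$ has an odd component, choose one whose top is deepest, and query that top.

A successful query in $Y$ deletes two vertices of $Y\cup H$. In the last stage, a successful query either deletes a hub or creates an odd component with a strictly deeper top. So the number of edges recorded as present or absent is at most
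$$q=|E(G[H])|+|X|+\tfrac12(|Y|+|H|)+(|H|+1)\ell .$$

If the process stops at an exposed vertex $v$, then the indicator of this leaf is a multiplier of degree at most $q+D$. On this leaf $U-1=\sum_{u\ne v}s_u$.

The indicator of any other leaf is a multiplier $T$ of degree at most $q$. Fix such a leaf, and consider the matchings with $T=1$. Let $H'\subseteq H$ and $R'\subseteq R$ be the remaining vertices. All components of $G[R']$ are even, so $|H'|$ is odd. No matching edge lies inside $H'$.

*Mark* each vertex of $R'$ that is not matched within $R'$. Every component $K$ of $G[R']$ has an even number of marks, and we pair them as follows. Process the elimination forest from the leaves upward. At a vertex $v$, list the marks left over by its children, in a fixed order of the children. Append $v$ if it is a marked vertex of $K$. Pair the first entry with the second, the third with the fourth, and so on. If the list is odd, its last entry is left over.

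This pairing is local. Let $K_v$ be the part of $K$ in the subtree of $v$. A mark is left over at $v$ exactly when $|K_v|$ plus the number of matching edges between $K_v$ and $K\setminus K_v$ is odd. Each such edge meets a proper ancestor of $v$. Hence whether two given vertices $a,b$ are paired depends only on the edges meeting their ancestors. There are at most $2\ell D$ such edges.

Let $A$ be the smaller color class of $H'$, so that $2|A|\le|H'|-1$. If $a,b$ are paired, define
$$c_{ab}=1-\#\{\text{members of }\{a,b\}\text{ matched into }H'\}+\#\{\text{members of }\{a,b\}\text{ matched into }A\}.$$
Otherwise put $c_{ab}=0$. If both members of a pair are matched to hubs, then these hubs are the ends of a link with interior in $R$, so one of them lies in $A$. Thus $c_{ab}$ is a nonnegative function of at most $2\ell D$ variables. It follows that $Tc_{ab}$ is a nonnegative combination of multipliers of degree at most $q+2\ell D$.

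Suppose there are $N_1$ pairs, and $N_2$ matching edges between $H'$ and $R'$. Then
$$U=|H'|+2N_1-2N_2,\qquad \sum_{\{a,b\}} c_{ab}=N_1-N_2+|A|-\sum_{v\in A}s_v.$$
Consequently
$$U-1=\big(|H'|-1-2|A|\big)+2\sum_{v\in A}s_v+2\sum_{\{a,b\}}c_{ab}.$$
Multiply by $T$, sum over all leaves, and apply Lemma 2.1. $\square$

**Proof of Theorem 1.3(ii):** The lower bound follows from Corollary 3.2, after adding isolated vertices. For the upper bound, by Lemma 2.2 it suffices to settle a planar graph $G$ of odd order $n$.

Let $D=\sqrt n$, and let $H$ consist of the vertices of degree greater than $D$. Then $|H|\le6\sqrt n$ and $|E(G[H])|\le3|H|$.

Lipton and Tarjan [10] showed that, for every $\ell\ge1$, deleting $O(n/\sqrt\ell)$ vertices from a planar graph on at most $n$ vertices leaves components of order at most $\ell$. Apply this to $G-H$ with $\ell=\lceil n^{1/3}\rceil$, and put the deleted vertices in $X$.

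Suppose that $N$ of the resulting components are adjacent to three or more hubs. Contracting them gives a simple bipartite planar graph between these components and $H$. So $3N\le2(N+|H|)$, that is, $N\le2|H|$. Add these components to $X$. Then $|X|=O(n^{5/6})$.

Now join two hubs if they are both adjacent to one of the remaining components. The resulting graph on $H$ is a minor of $G$, so it has a proper 4-coloring [13]. There are three ways to group the four colors into two pairs. For each component adjacent to two hubs, exactly one grouping puts these hubs in the same class. Choose a grouping for which such components contain at most $n/3$ vertices in total, and let $Y$ be their union.

Let $R$ be the union of the other components. Arranging each of them in a rooted path gives an elimination forest of depth at most $\ell$. Lemma 4.1 now gives the bound $n/6+O(n^{5/6})$. $\square$

**Remark:** Together with Lemma 2.2 and Corollary 3.2, this places the gap of planar graphs between $1+1/(30k+35)$ and $1+(1+o(1))/(6k)$.

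**Proof of Theorem 1.4:** Part (i) follows from Corollary 3.2 and the upper bound of [11].

For part (ii), suppose that $\Delta_t\notin\mathcal C$. Graphs that exclude a fixed planar minor have bounded treewidth [14], so $\mathcal C\subseteq\mathcal T_w$ for some $w$. Let $G\in\mathcal C$ have odd order $n$. It has an elimination forest of depth $O(w\log n)$, as do its induced subgraphs [5]. Let $H$ consist of the vertices of degree greater than $D=\sqrt n$. Then $|H|\le2w\sqrt n$ and $|E(G[H])|\le w|H|$.

Root a tree decomposition of $G$ of width at most $w$. For a node $\beta$, let $V_\beta$ be the union of the bags in its subtree. We build a set $X$ and a family of links, both initially empty. Call a pair of hubs *saturated* if $t$ links of the family join it. Call a link *eligible* if it avoids $X$ and its pair of ends is not saturated.

While an eligible link exists, choose a lowest node $\beta$ such that $V_\beta$ contains the interior of one. Add that link to the family, and add the non-hubs in the bag of $\beta$ to $X$.

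After this step, no eligible link has an interior vertex in $V_\beta$. Indeed, its interior is connected and avoids the bag of $\beta$, so it would lie in $V_{\beta'}$ for a child $\beta'$. That link was also eligible before the step, contradicting the choice of $\beta$. Hence the chosen links have disjoint interiors.

The pairs joined by chosen links therefore form a minor of $G$ on $H$, which has at most $w|H|$ edges. It follows that
$$|X|\le(w+1)\,t\,w|H|=O(\sqrt n).$$
Moreover, the saturated pairs form a forest. If they contained a cycle, we could contract it to a triangle and shorten the links, obtaining $\Delta_t$ as a minor of $G$.

At termination, every link that avoids $X$ joins a saturated pair. So a proper 2-coloring of this forest satisfies condition 4 of Lemma 4.1, with $Y=\emptyset$ and $R=V\setminus(H\cup X)$. Thus $O(\sqrt n\log n)$ rounds settle $G$. Lemma 2.2 gives the rank bound. Applied with $N$ of order $k^2/\log^2k$, it also gives the bound on the gap. $\square$

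## Appendix

### The solution for $m=O(h)$

**Proof of Proposition 3.5:** We start from a positive measure on configurations with $r$ routes, and slowly damp its low-order moments in the direct edges. Throughout, $h$ is large in terms of $\varepsilon$ and $C$.

*The weights.* Put $z=\varepsilon/(Ch)$ and $j_0=\lfloor\varepsilon h\rfloor$. For a constant $\rho>1$ to be chosen later, define
$$f_g(j)=\begin{cases}\rho^{\min(j-j_0,\,0)}&\text{if }g\le\varepsilon h,\\ 1&\text{if }g>\varepsilon h.\end{cases}$$
If $\omega$ has $g$ gadget routes and $j$ direct routes, and $i=r-g-j$, let
$$\varphi(\omega)=z^g\sum_{l=0}^i(-1)^l\binom il f_g(j+l).$$

Fix a pairing $\pi$ as in (2). Fix also all $g$ gadget routes of $\omega$, and $j$ direct routes that $\omega$ must contain, all on pairs of $\pi$ and avoiding $J$. By Möbius inversion, the sum of $\varphi$ over all ways to add further direct routes on $\pi$ is $z^gf_g(j)$. Suppose that $b$ of the other pairs of $\pi$ have their direct channel in $J$. By inclusion-exclusion, the sum over the extensions that avoid $J$ is
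$$z^g\sum_{l=0}^b(-1)^l\binom bl f_g(j+l).\tag{3}$$

*Reduction to a probability.* We must show that $Q_u(\omega_0,J)\ge0$ for $|J|\le k+1$. We may assume that $\omega_0$ avoids $J$ and exposes $u$. Let it have $g_0$ gadget routes and $j$ direct routes. If $g_0>\varepsilon h$ or $j\ge j_0$, then every value of $f$ in (3) is $1$, and (3) is nonnegative.

Otherwise put $a=r-g_0-j$, so that
$$2a-1\ge(1-5\varepsilon)h,\qquad h/4\le a\le h/2 .$$
Let $F$ count the gadgets that are neither in $J$ nor used by $\omega_0$. Let $J_0$ be the set of direct channels in $J$. Choose a uniformly random pairing of the $2a$ hubs other than $u$ that $\omega_0$ leaves exposed. Discard $t$ of its pairs at random, and let $b_t$ count the retained pairs that lie in $J_0$. Grouping by the number $t$ of additional gadget routes gives
$$Q_u(\omega_0,J)=(2a-1)!!\,z^{g_0}\sum_{t=0}^a\mu_t\,\mathrm E\Big[\sum_l(-1)^l\binom{b_t}l f_{g_0+t}(j+l)\Big],\qquad \mu_t=\binom at(F)_t\,z^t.\tag{4}$$

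Any $l\le a$ disjoint pairs all occur in the random pairing with probability
$$\frac1{(2a-1)(2a-3)\cdots(2a-2l+1)}\le\frac1{(a)_l}\le\Big(\frac3a\Big)^l.$$
Since $|J_0|\le2Ch$, it follows that $\mathrm E\binom{b_t}l\le\lambda^l/l!$, where $\lambda=24C$.

Also $1\le f_0(j+l)/f_0(j)\le\rho^l$. So when $g_0+t\le\varepsilon h$, the expectation in (4) is at least
$$f_0(j)\big(\Pr[b_t=0]-\eta\big),\qquad \eta=\sum_{l\ge0}(\rho^l-1)\frac{\lambda^l}{l!}=e^{\rho\lambda}-e^\lambda .$$
When $g_0+t>\varepsilon h$ the expectation equals $\Pr[b_t=0]$, so the same bound holds. It therefore suffices to find $\kappa=\kappa(\varepsilon,C)>0$ such that
$$\sum_t\mu_t\Pr[b_t=0]\ge\kappa\sum_t\mu_t.\tag{5}$$
We then choose $\rho>1$ so close to $1$ that $\eta\le\kappa$.

*Case 1: $F\le\varepsilon h$.* The set $J$ contains $m-F-g_0\ge m-2\varepsilon h$ gadgets, so $|J_0|\le(1-6\varepsilon)h$. Hence
$$\mathrm E\,b_t\le\frac{|J_0|}{2a-1}\le\frac{1-6\varepsilon}{1-5\varepsilon}\le1-\varepsilon .$$
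Thus $\Pr[b_t=0]\ge\varepsilon$ for every $t$.

*Case 2: $F>\varepsilon h$.* Let $\gamma=\varepsilon^2/(32C)$. For $t+1\le2\gamma h$,
$$\frac{\mu_{t+1}}{\mu_t}=\frac{(a-t)(F-t)z}{t+1}\ge\frac{(h/8)(\varepsilon h/2)z}{2\gamma h}=1 .$$
So the indices $t\ge\lfloor\gamma h\rfloor$ carry at least half of $\sum_t\mu_t$.

Fix such a $t$. By Markov's inequality, $b_0\le2\lambda$ with probability at least $1/2$. Given a pairing with this property, all its pairs in $J_0$ are discarded with probability $(t)_{b_0}/(a)_{b_0}\ge\gamma^{2\lambda}$. Here we used $t-2\lambda\ge\gamma h/2$ and $a\le h/2$. Thus (5) holds in both cases with $\kappa=\min(\varepsilon,\gamma^{2\lambda}/4)$.

*The value.* Now let $\mu_t=\binom rt(m)_tz^t$. Since $f_t(r-t)=1$ for every $t$, the quantities in Lemma 3.3 are
$$W=\sum_t\mu_t,\qquad W'=\sum_t\mu_tf_t(0)\le\rho^{-j_0}W+\sum_{t>\varepsilon h}\mu_t .$$
For $t\ge3\varepsilon h/4$ we have $\mu_{t+1}\le\frac{rmz}{t+1}\,\mu_t\le\frac23\,\mu_t$. Hence $W'/W$ is exponentially small in $h$, and Lemma 3.3 completes the proof. $\square$
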